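# Sharp Lower Bounds for Alternating Training of Layer-Separated Three-Layer Sine Networks for Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layer separation (LySep) model of Liu and Gu replaces the loss of a physics-informed neural network by a penalized loss that bounds it from above, and minimizes this loss by alternating directions. We show that this consistency property limits the speed of training. For every width $M\ge2$ and every dimension, we give an elliptic problem whose solution is a limit of three-layer sine networks of width $M$. Take any quadratic penalty that is consistent at each collocation point and whose weights do not depend on the first bias. Take any algorithm that keeps the loss bounded and never updates the first layer together with its auxiliary pre-activations. For nondegenerate collocation sets, if the algorithm converges to the solution, its error after $k$ steps is at least of order $k^{-2/(4M-3)}$. This holds for every initialization, update order and subproblem solver. For general penalties that are monotone in the constraint violation of each neuron, the bound is $k^{-1/(M-1)}$. Explicit losses and update schedules attain both rates. In contrast, a layer-by-layer schedule attains $k^{-1}$ for every $M$, both for the original loss and for a consistent penalty that couples the neurons. The lower bounds extend to parabolic, hyperbolic and high-order linear equations.

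## 1. Introduction

Neural networks are a common tool for partial differential equations (PDEs) in high dimension. A physics-informed neural network (PINN) [2] fits the PDE residual by least squares, which gives a deeply nested, non-convex loss $\mathcal J$. The method of auxiliary coordinates [3] removes the nesting by treating the hidden states as free variables and penalizing their defining equations. With constant penalty weights, however, a small penalized loss does not imply a small $\mathcal J$.

Liu, Gu and Ng [4] repaired this with weights that grow with the network parameters. Liu and Gu [1] extended the construction to second-order PDEs and three-layer networks. Their LySep loss $\mathcal J_{\rm S}$ satisfies the consistency inequality
$$\mathcal J\le C_{\rm S}\,\mathcal J_{\rm S}, \tag{1.1}$$
with $C_{\rm S}=28(d+1)$ for elliptic equations and the sine activation used in their experiments. They minimize $\mathcal J_{\rm S}$ by alternating directions. As possible improvements, they suggest other update orders and stronger optimizers for the non-convex blocks.

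The available convergence results for such methods are positive ones. Liu, Ng and Gu [5] prove monotone decrease of a LySep loss for cross-entropy training, assuming bounded variables. For constant weights, Zeng et al. [6] prove convergence to a critical point, with an $O(1/k)$ rate for the mean squared subgradient, under compactness or coercivity assumptions. Akiyama [7] proves convergence to a global minimum for linearly independent inputs. We know of no lower bound on the number of steps for consistent models.

In this work, we determine how much better weights, orders and optimizers can achieve on the problem with solution
$$u^*(x)=(\|x\|^2-1)\sum_{j=1}^M\sin\big(jx_1^{2M}\big), \tag{1.2}$$
where $M$ is the width of the network. We consider alternating algorithms that keep the loss bounded and converge to $u^*$. With the weights of [1], and with the first layer updated separately from its auxiliary variables, the best possible error rate is $k^{-2/(4M-2)}$. The best pointwise consistent quadratic weights that do not depend on the first bias improve this only to $k^{-2/(4M-3)}$. Arbitrary neuron-wise penalties reach $k^{-1/(M-1)}$ and no more. All these exponents tend to zero as $M$ grows, whereas layer-by-layer updates of the unseparated loss can attain $k^{-1}$.

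The mechanism is as follows. Every network with small error $\mathcal E$ has first-layer weights of size $h\lesssim\sqrt{\mathcal E}$, and second-layer weights of order at least $h^{-2M}$. A bounded shift of one first-layer bias then changes the residual by order at least $h^{-(4M-2)}$. Consistency forces the penalty weight to be at least the square of this quantity. Hence the first layer moves by $O(h^{4M-2})$ per step, while it has to travel a distance $h$.

Several related phenomena are known. Weights must diverge when a target is a limit of networks but not a network [8], and this also occurs in neural PDE solvers [9, 10]. Slow alternating minimization near degenerate limits is familiar from tensor decomposition [11]. Our bounds require a quantitative description of *all* networks near (1.2), with no bound on their weights. Yarotsky [12] describes the limits of shallow sine networks by clustering frequencies, and treats two hidden layers when the second has one neuron. We combine such clustering with a doubling inequality of Fefferman–Narasimhan type [13] to handle a full second layer.

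These are worst-case results. The problem (1.2) depends on $M$, and our constants are not explicit. The matching upper bounds are update schedules built from the known solution, not practical algorithms.

Section 2 states the lower bounds for elliptic equations, and Section 3 extends them to time-dependent and high-order equations. Section 4 gives the losses and schedules that attain the bounds. Section 5 concludes, and the appendices contain the proofs.

## 2. Elliptic Partial Differential Equations

Let $\Omega$ be the open unit ball of $\mathbb R^d$, $d\ge1$. We consider
$$\nabla\cdot(c\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{2.1}$$
where $c\in C^1(\overline\Omega)$ is positive and $f$ is bounded. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $*$ for the entrywise product. The notation $A\lesssim B$ means $A\le CB$ with a constant independent of the network and of the step.

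### 2.1. Fully Connected Neural Network

Fix $M\ge2$. As in [1], the approximate solution is $\psi=(\|x\|^2-1)\phi$, where
$$\phi(x;\theta)=W_3\sin z(x)+b_3,\qquad z(x)=W_2\sin(W_1x+b_1)+b_2, \tag{2.2}$$
with $W_1\in\mathbb R^{M\times d}$, $W_2\in\mathbb R^{M\times M}$ and $W_3\in\mathbb R^{1\times M}$. Put $\phi^*(x)=\sum_{j=1}^M\sin(jx_1^{2M})$ and $f^*=\nabla\cdot(c\nabla u^*)$. Define
$$\mathcal E(\theta)=\|\psi(\cdot;\theta)-u^*\|_{L^2(\Omega)},\qquad h(\theta)=\max_l|W_1(l,1)|.$$

The error $\mathcal E$ can be made arbitrarily small. For $\tau>0$, let $\theta_\tau$ be given by
$$\begin{gathered}W_1(l,:)=(l\tau,0,\dots,0),\qquad b_1(l)=\pi/2,\qquad W_3(j)=1,\qquad b_3=0,\\ W_2(j,l)=2j(-1)^l\tbinom{2M}{M+l}\tau^{-2M},\qquad b_2(j)=j\tbinom{2M}{M}\tau^{-2M}.\end{gathered} \tag{2.3}$$
The binomial theorem gives $z_j(x)=j\chi_\tau(x_1)$, where
$$\chi_\tau(s)=\big(2\tau^{-1}\sin(\tau s/2)\big)^{2M}=s^{2M}+O(\tau^2), \tag{2.4}$$
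locally uniformly with all derivatives. Thus $\mathcal E(\theta_\tau)=O(\tau^2)$.

### 2.2. PINN Model for the Elliptic Equations

The PINN $\Phi=\nabla\cdot(c\nabla\psi)$ has the form
$$\Phi=K_0\phi+\sum_{i=1}^dK_i\,\partial_{x_i}\phi+\sum_{i=1}^d\hat K_i\,\partial_{x_i}^2\phi, \tag{2.5}$$
with continuous coefficients and $\hat K_i=c(x)(\|x\|^2-1)$. Its loss is
$$\mathcal J(\theta)=\int|\Phi(x;\theta)-f(x)|^2\,d\mu(x),$$
where $\mu$ is a probability measure on $\overline\Omega$. The main examples are the uniform measure on $N$ collocation points and the normalized Lebesgue measure.

Throughout this section, $\mu$ is *nondegenerate*: its support contains $d+1$ affinely independent points of $\Omega$ with $x_1\neq0$.

### 2.3. Layer Separation with Auxiliary Variables

A *separated loss* is a function
$$\mathcal J_{\rm S}(\theta,\zeta)=\int S_x(\theta,\zeta(x))\,d\mu(x),\qquad S_x\ge0,$$
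with measurable integrand. The auxiliary variables $\zeta(x)$ are arbitrary, except that they include a vector $a_1\in\mathbb R^M$. Its constraint violation is
$$e=W_1x+b_1-a_1.$$
We use three properties, each required for all $x$ in the support of $\mu$ and all values of the variables.

* The loss is **consistent** if $|\Phi(x;\theta)-f(x)|^2\le C_{\rm S}\,S_x$.
* It is **quadratic** if $S_x=\mathcal R+\sum_{l=1}^M\omega_le_l^2$, where $\mathcal R\ge0$ and $\omega_l\ge0$ are arbitrary functions of $x$ and of all variables other than $b_1$.
* It is **neuron-wise** if $S_x$ does not increase when one bias $b_1(l)$ moves towards, but not past, the value at which $e_l=0$.

Every quadratic loss is neuron-wise. So is every loss that depends on $b_1$ only through a nondecreasing function of $|e_1|,\dots,|e_M|$, such as an $\ell^1$ or quartic penalty.

The model of [1] has auxiliary variables $a_1,a_2\in\mathbb R^M$ and $d_1,d_2,q\in\mathbb R^{M\times d}$ at each collocation point. For a matrix $D$ with columns $D_i$, let
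$$\mathcal T(a,D)=\big[\sin a,\ (\cos a*D_i)_{i\le d},\ (-\sin a*D_i*D_i)_{i\le d}\big].$$
The remaining constraint violations are
$$g=W_1-d_1,\qquad r=[r_0,r_1,r_2]=W_2\mathcal T(a_1,d_1)+[b_2,0,0]-[a_2,d_2,q].$$
The surrogate for $\Phi$ is
$$\tilde\Phi=K_0(W_3\sin a_2+b_3)+\sum_iK_iW_3(\cos a_2*d_{2i})+\sum_i\hat K_iW_3(\cos a_2*q_i-\sin a_2*d_{2i}*d_{2i}).$$
The sample loss $S^{\rm LG}$ of [1, Section 2.3] is $|\tilde\Phi-f|^2$ plus weighted squared norms of $e$ and of the columns of $g$ and $r$. We need only two facts, which can be read from the list of weights there.

**(W1)** Each weight is a sum of terms $\|W_2\|^{2n}$, $n\in\{0,1,2\}$, multiplied by nonnegative constants and by squared norms of $W_3$ and of columns of $W_1,d_1,d_2,q$. Terms with $n=2$ occur only for $e$ and $g$, and they contain the squared norm of a column of $W_1$.

**(W2)** The weight of the first column of $g$ is at least $|\hat K_1|_\infty^2\|W_3\|^2\|W_2\|^4\|W_1(:,1)\|^2$, where $|\cdot|_\infty$ is the maximum over the collocation points.

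By (W1), this loss is quadratic. It is also consistent in our sense. Indeed, [1, Theorem 2.1] applies to a single point, and adding further points only increases the weights.

### 2.4. Lower Bounds for Alternating Direction Algorithms

A sequence $(\theta_k,\zeta_k)$ is **alternating** if no step changes both $(W_1,b_1)$ and $a_1$. A step may change all other variables at once, and it may solve its subproblem globally. Each sweep of [1, Algorithm 1], in any order and with any optimizer for the blocks, consists of a fixed number of such steps.

We write $\mathcal E_k$, $h_k$ and $\mathcal S_k$ for the values of $\mathcal E$, $h$ and $\mathcal J_{\rm S}$ after $k$ steps.

**Theorem 2.1.** *Let $p=4M-3$ and $C_{\rm S},B,F>0$. There are $\rho,C>0$, depending only on these numbers and on $d,c,\mu$, with the following property. Let $|f|\le F$, let $\mathcal J_{\rm S}$ be consistent and quadratic, and let the sequence be alternating. If $\mathcal E_n\le\rho$ and $\mathcal S_n\le B$ for $k_0\le n\le k$, then $h_{k_0}>0$ and*
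$$\mathcal E_k\ge C^{-1}\Big(h_{k_0}^{-p}+\sum_{n=k_0}^k\sqrt{\mathcal S_n}\Big)^{-2/p}. \tag{2.6}$$
*In particular, if $\mathcal S_k$ is bounded and $\mathcal E_k\to0$, then $\liminf_k k^{2/(4M-3)}\mathcal E_k>0$.*

**Theorem 2.2.** *Replace "quadratic" by "neuron-wise" in the hypotheses of Theorem 2.1, and let $p=2M-2$. Then*
$$\mathcal E_k\ge C^{-1}\big(h_{k_0}^{-p}+k-k_0\big)^{-2/p}. \tag{2.7}$$
*In particular, if $\mathcal S_k$ is bounded and $\mathcal E_k\to0$, then $\liminf_k k^{1/(M-1)}\mathcal E_k>0$.*

The data $f$ need not equal $f^*$. Suppose that the true solution lies within $\varepsilon$ of $u^*$. Under the hypotheses of Theorem 2.1, reaching error $\varepsilon$ takes at least $C^{-1}\varepsilon^{-(4M-3)/2}-Ch_{k_0}^{-(4M-3)}$ steps after step $k_0$. This includes solutions $\psi(\cdot;\theta_\tau)$ that the network represents exactly.

We bound the solution error because sine networks can fit finitely many values without approximating the function between them [12]. For the continuous loss, the training loss itself is bounded below, with no assumption of convergence.

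**Corollary 2.3.** *Let $\mu$ be the normalized Lebesgue measure, let $f=f^*$, and let $\mathcal J_{\rm S}$ be consistent and quadratic. No alternating sequence satisfies $\mathcal S_k=o(k^{-4/(4M-1)})$. If $\mathcal S_k$ is nonincreasing along an alternating sequence, then $\liminf_kk^{4/(4M-3)}\mathcal S_k>0$.*

For the original weights the bound is slightly stronger.

**Theorem 2.4.** *For the loss $S^{\rm LG}$ on a finite nondegenerate collocation set, and for sequences in which no step changes both $W_1$ and $d_1$, inequality (2.6) holds with $p=4M-2$, under the same conditions on $\mathcal E_n$ and $\mathcal S_n$.*

The last result is the baseline for all layer-by-layer methods. It involves no loss function.

**Theorem 2.5.** *If no step changes both $W_1$ and $W_2$, then $\limsup_k k\,\mathcal E_k>0$.*

The proofs are given in Appendix B.

## 3. Time-dependent and High-order Partial Differential Equations

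Consider $\partial_t^nu-\nabla\cdot(c\nabla u)=f$ on $(0,t_{\max})\times\Omega$ with zero initial and boundary data. The equation is parabolic for $n=1$ and hyperbolic for $n=2$. The approximation in [1] is $\psi=t^n(\|x\|^2-1)\phi(t,x)$. The resulting PINN has the form (2.5), with $t$ as an additional input, and the coefficient of $\partial_{x_1}^2\phi$ does not vanish in the interior.

These equations and (2.1) fit the following setting, in which $d$ counts all inputs.

* The set $D\subset\mathbb R^d$ is bounded and open. We have $\psi=\varpi\phi$ and $u^*=\varpi\phi^*$, where $\varpi\in C(\overline D)$ has no zero in $D$. The error is measured in $L^2(D)$.
* The PINN is $\Phi=\sum_{|\alpha|\le m}K_\alpha\partial^\alpha\phi$, with $m\ge1$ and $K_\alpha\in C(\overline D)$.
* The support of $\mu$ contains $d+1$ affinely independent points of $D$ at which both $x_1$ and the coefficient $K_*$ of $\partial_{x_1}^m\phi$ are nonzero.

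**Theorem 3.1.** *In this setting, consistent quadratic losses satisfy (2.6) with*
$$p=m(2M-1)-1,$$
*and consistent neuron-wise losses satisfy (2.7) with $p=2M-2$. The hypotheses on the data and on the sequence are those of Theorem 2.1. The constants also depend on $D$, $\varpi$ and the operator.*

Thus the parabolic and hyperbolic bounds have the same exponents as the elliptic ones. For quadratic penalties, each additional order of differentiation adds $2M-1$ to $p$.

## 4. Explicit Update Schedules

We now show that the elliptic exponents are sharp. In this section $f=f^*$, and the auxiliary variables are those of [1].

### 4.1. Three Consistent Losses

Put $v=\|W_2\|$, $s=\|d_1\|$ and
$$\Gamma=\|W_3\|^2(1+\|d_2\|^4+\|q\|^2),\qquad \Pi^0=v^2(1+\|W_1\|^2+s^2)\|g\|^2+\|r\|^2.$$
The first loss is quadratic:
$$S^{\rm q}=|\tilde\Phi-f|^2+\Gamma\Big[\big(v^2+v^2s^4+v^4s^4\big)\|e\|^2+\Pi^0+v^4\|g\|^4+\|r_1\|^4\Big].$$
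The other two are $S^\bullet=|\tilde\Phi-f|^2+\Gamma\big(\Pi^\bullet+(\Pi^\bullet)^2\big)$ for $\bullet\in\{{\rm n},{\rm c}\}$, where
$$\Pi^{\rm n}=v^2\big(\|\cos a_1\|^2+s^2+s^4+\|e\|^2\big)\|e\|^2+\Pi^0,$$
$$\Pi^{\rm c}=\big\|W_2\big(\mathcal T(W_1x+b_1,W_1)-\mathcal T(a_1,d_1)\big)\big\|^2+\|r\|^2.$$
The loss $S^{\rm n}$ is neuron-wise. The loss $S^{\rm c}$ couples the neurons: it applies $W_2$ before taking the norm, so their violations can cancel.

### 4.2. Attained Rates

In the following schedules, each step changes one of the blocks $W_1$, $a_1$, $d_1$, $(W_2,b_2)$, $a_2$, $d_2$, $q$. For $S^{\rm n}$ only, $W_1$ and $d_1$ form a single block. The loss is not required to decrease at every step.

**Theorem 4.1.** *The losses $S^{\rm q},S^{\rm n},S^{\rm c}$ are consistent, and they equal $|\Phi-f|^2$ when $e,g,r$ vanish. Let $p=4M-2$ for $S^{\rm LG}$, $p=4M-3$ for $S^{\rm q}$, and $p=2M-2$ for $S^{\rm n}$. For each of these three losses and each $\gamma\in[0,2]$, there is a schedule with*
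$$\mathcal E_k=O\big(k^{-2/(p+\gamma)}\big),\qquad \mathcal S_k=O\big(k^{-2\gamma/(p+\gamma)}\big).$$

The case $\gamma=0$ matches Theorems 2.1, 2.2 and 2.4. The case $\gamma=2$ for $S^{\rm q}$ matches the first statement of Corollary 2.3.

**Theorem 4.2.** *There is a schedule with $\mathcal E_k=O(k^{-1})$ along which the PINN loss $\mathcal J$, the quadratic penalty loss with constant weights, and the loss $S^{\rm c}$ are all $O(k^{-2})$.*

Hence, for $M\ge3$, neither consistency nor the neuron-wise property can be removed from Theorem 2.2. The statements for $S^{\rm q},S^{\rm n},S^{\rm c}$ use only the form (2.5), so they also hold for the parabolic and hyperbolic equations. Table 1 collects the results.

| Loss | Optimal error rate | Lower bound | Schedule |
|---|---|---|---|
| Weights of [1] | $k^{-2/(4M-2)}$ | Theorem 2.4 | Theorem 4.1 |
| Best consistent quadratic loss | $k^{-2/(4M-3)}$ | Theorem 2.1 | Theorem 4.1 |
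| Best consistent neuron-wise loss | $k^{-1/(M-1)}$ | Theorem 2.2 | Theorem 4.1 |
| $S^{\rm c}$, or no separation | $k^{-1}$ | Theorem 2.5 | Theorem 4.2 |

*Table 1: Optimal rates for (1.2) with bounded loss, under the update restriction of the cited theorem. The first three lower bounds hold for all large $k$, and the last holds for infinitely many $k$.*

## 5. Conclusion

We have found the optimal convergence exponents of alternating LySep training on an explicit family of PDEs. On this family, the weights of Liu and Gu are nearly the best consistent quadratic weights. Changing the update order, the inner optimizer or the shape of a neuron-wise penalty cannot give an exponent independent of the width. A consistent penalty that couples the neurons does admit such an exponent.

It remains open whether a practical algorithm attains a width-independent rate with such a penalty. We have also not treated deeper networks, other activations, or networks wider than the number $M$ in (1.2).

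## Appendix A. Networks Close to the Solution

### A.1. Exponential polynomials with unbounded frequencies

Let $I$ be a compact interval. In this subsection all objects depend on a sequence index, which we suppress, and we pass to subsequences freely. For a real function $z$, let $[z]$ be its distance in $L^\infty(I)$ from the affine functions.

Take finitely many real sequences. By a diagonal argument, we may assume that each integer combination of them has a limit in $[-\infty,\infty]$. The combinations with a finite limit form a subgroup whose quotient is torsion-free, hence free. Representatives of a basis of the quotient give a sequence $\xi\in\mathbb R^\ell$, $\ell\ge0$, with two properties:

* $|n\cdot\xi|\to\infty$ for every $n\in\mathbb Z^\ell\setminus\{0\}$;
* each given sequence has the form $\lambda=n\cdot\xi+\bar\lambda$, with $n\in\mathbb Z^\ell$ fixed and $\bar\lambda$ convergent.

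Give $\mathbb T^\ell=(\mathbb R/2\pi\mathbb Z)^\ell$ its normalized measure. The functions $\mathrm e^{\mathrm i(\beta x+n\cdot t)}$, $\beta\in\mathbb R$, span a dense subspace of $C(I\times\mathbb T^\ell)$. The Riemann–Lebesgue lemma therefore gives, for every continuous $H$,
$$\int_IH(x,\xi x)\,dx\to\int_I\int_{\mathbb T^\ell}H(x,t)\,dt\,dx. \tag{A.1}$$

Let $V$ be the complex solution space of $\prod_s(\partial_x-\mathrm i\lambda_s)y=0$, where the $\lambda_s=n_s\cdot\xi+\bar\lambda_s$ are among the given sequences. Group the indices by $n_s$. In each group, let $B_s(x;\bar\lambda)$ be the successive divided differences of $\beta\mapsto\mathrm e^{\mathrm i\beta x}$ at the nodes $\bar\lambda_s$. These functions are entire in $(x,\bar\lambda)$. For all nodes they are linearly independent and span a translation-invariant space.

Every $y\in V$ then has a *lift* $Y$, defined by
$$y(x)=Y(x,\xi x),\qquad Y(x,t)=\sum_s\gamma_sB_s(x;\bar\lambda)\,\mathrm e^{\mathrm in_s\cdot t}.$$
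By (A.1), the Gram matrix of this basis of $V$ has a nonsingular limit. Hence, eventually and uniformly in $y$,
$$\|y\|_{L^2(I)}\asymp\|y\|_{L^\infty(I)}\asymp\|\gamma\|. \tag{A.2}$$

In Lemmas A.1 and A.3, the list $(\lambda_s)$ is symmetric under $\lambda\mapsto-\lambda$ and contains $0$ at least twice. Thus $V$ contains the affine functions.

**Lemma A.1.** *If $z\in V$ is real and $[z]\to\infty$, then $\sup_{\beta\in\mathbb R}\big|\int_I\mathrm e^{\mathrm i(z+\beta x)}dx\big|\to0$.*

*Proof.* It suffices to find, in every subsequence, a further subsequence along which the claim holds. Split $z$ into real pieces $z^{(n)}$, each collecting the terms with $n_s=\pm n$. Subtracting an affine function, we may assume $\|z^{(0)}\|_\infty=[z^{(0)}]$. We may also assume that the norm of each piece is bounded or tends to infinity. At least one piece is of the second kind.

Let $z^{\rm b}$ be the sum of the bounded pieces. By (A.2) we may assume that its lift converges. To any prescribed accuracy, $\mathrm e^{\mathrm iz^{\rm b}}$ is then eventually approximated uniformly by a finite combination, with fixed coefficients, of functions $\mathrm e^{\mathrm i(\beta'+n\cdot\xi)x}$. Since the claim is uniform in $\beta$, we may assume $z^{\rm b}=0$.

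Let $\omega=1+\max|n\cdot\xi|$ over the remaining pieces. We claim that $\|z''\|_\infty/\omega^2\to\infty$. On a group with $n\ne0$, the operator $\partial_x^2$ acts on the coefficients as $-(n\cdot\xi)^2(\mathrm{Id}+o(1))$. If such a piece remains, the claim follows from (A.2). Otherwise $\omega=1$, and it follows from $[z]\lesssim\|z''\|_\infty$.

The lifts of $z''/\|z''\|_\infty$ converge to a nonzero analytic function, whose zero set has measure zero. By (A.1), for each fixed $T$, the measure of $\{|z''|\le T\omega^2\}$ tends to zero.

The functions $z''\pm T\omega^2$ solve a real differential equation of bounded order with characteristic roots $O(\omega)$. By Rolle's theorem, a nonzero solution has fewer zeros than the order on any interval of length $1/(C\omega)$. Hence $\{|z''|>T\omega^2\}$ consists of $O(\omega)$ intervals.

Van der Corput's lemma [16, Chapter VIII] states that $|\int_J\mathrm e^{\mathrm i\varphi}|\le8L^{-1/2}$ if $|\varphi''|\ge L$ on an interval $J$. Our integral is therefore $O(T^{-1/2})+o(1)$, uniformly in $\beta$. Let $T\to\infty$. ∎

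The next inequality is of the type proved in [13]. We include a short proof. Here $\mathbb B_R$ is the closed complex ball of radius $R$ centered at the origin.

**Lemma A.2.** *Let $F_1,\dots,F_n$ be entire functions of two vector variables $(y,\lambda)$, and let $\lambda$ range over a closed ball. There is $C$ such that every $F=\sum_jc_jF_j(\cdot,\lambda)$, $c\in\mathbb C^n$, satisfies $\sup_{\mathbb B_2}|F|\le C\sup_{\mathbb B_1}|F|$.*

*Proof.* Consider the set of $(c,\lambda,\delta)$ with $\|c\|=1$, $0<\delta<1$ and $\sup_{\mathbb B_1}|F|<\delta\sup_{\mathbb B_2}|F|$. It is bounded and subanalytic. If the lemma fails, its closure contains a point with $\delta=0$.

By the curve selection lemma [14], a point in the closure of a subanalytic set is the value at $s=0$ of a real-analytic arc that lies in the set for small $s>0$. Along this arc, $F=s^k(F_0+O(s))$ on $\mathbb B_2$, for some $k$ and some nonzero entire $F_0$. The ratio of the two suprema thus has a positive limit, which contradicts $\delta\to0$. ∎

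We also use **Borel's theorem** [15, Chapter 1] in the following form. Let $G_j$ be entire functions of exponential type, and let $Z_j$ be entire functions such that no difference $Z_j-Z_{j'}$, $j\ne j'$, is affine. If $\sum_jG_j\mathrm e^{Z_j}\equiv0$, then all $G_j\equiv0$. The statement in several variables follows by restriction to generic complex lines through the origin.

**Lemma A.3.** *Let $z_1,\dots,z_J\in V$ be real, with $\liminf[z_j]>0$ for each $j$. Then*
$$\liminf\ \inf_{c\in\mathbb C^J}\Big\|1+\sum_{j=1}^Jc_j\mathrm e^{\mathrm iz_j}\Big\|_{L^2(I)}>0.$$

*Proof.* Suppose that $\sum_{j=0}^Jc_j\mathrm e^{\mathrm iz_j}\to0$ in $L^2(I)$, where $z_0=0$ and $c_0=1$. We may assume that each $[z_j-z_{j'}]$ has a limit in $[0,\infty]$. Partition the indices into *small classes* $A$, within which this limit is zero, and into *large classes* $L$, within which it is finite. By hypothesis, $\{0\}$ is a small class.

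Choose representatives $z_A$ and $z_L$. For $j\in A\subset L$, write
$$z_j=z_A+\alpha_jx+\beta_j+y_j,\qquad z_A=z_L+\alpha_Ax+\beta_A+y_A,$$
with $y_j\to0$ and $y_A$ bounded. Include all the slopes $\alpha$ among the sequences that define $\xi$. Let $Y_j$ and $Y_A$ be the lifts of $y_j$ and $y_A$, and put
$$G_A(x,t)=\sum_{j\in A}c_j\exp\mathrm i\big(\beta_j+n_j\cdot t+\bar\alpha_jx+Y_j(x,t)\big).$$
The original sum equals $\sum_A\mathrm e^{\mathrm iz_A}G_A(x,\xi x)$.

A complex translate of $G_A$ has the same form, with other $c_j$ and other coefficients of the $Y_j$. By (A.2), the latter coefficients tend to zero, uniformly for translations in a bounded set. Eventually, Lemma A.2 therefore applies to all these translates, with a constant $C$ independent of the bounded set. Iterating it gives, for every integer $R\geq1$, eventually
$$\sup_{\mathbb B_{R+1}}|G_A|\le C^R\sup_{\mathbb B_1}|G_A|.$$

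Divide all $G_A$ by $\max_A\sup_{\mathbb B_1}|G_A|$. This number is at least $1$ because $G_{\{0\}}=1$. By Montel's theorem, the quotients converge to entire functions $G_A^\infty$ of exponential type, not all zero. We may also assume that $Y_A$, $\bar\alpha_A$ and $\beta_A\bmod2\pi$ converge. Set
$$H_L=\sum_{A\subset L}G_A^\infty\exp\mathrm i\big(\beta_A^\infty+n_A\cdot t+\bar\alpha_A^\infty x+Y_A^\infty\big).$$
Then $\sum_L\mathrm e^{\mathrm iz_L}H_L(x,\xi x)\to0$ in $L^2(I)$.

Expand the squared norm. For $L\ne L'$ we have $[z_L-z_{L'}]\to\infty$. Approximating $H_L\overline{H_{L'}}$ by combinations of $\mathrm e^{\mathrm i(\beta x+n\cdot t)}$ and using Lemma A.1, we see that the cross terms tend to zero. By (A.1), each $H_L$ vanishes on $I\times\mathbb T^\ell$, and hence identically.

For distinct $A,A'\subset L$, the function $Y_A^\infty-Y_{A'}^\infty$ is not affine. Otherwise it would be independent of $t$ by periodicity, and $[z_A-z_{A'}]$ would tend to zero. Borel's theorem now gives $G_A^\infty\equiv0$ for all $A$, a contradiction. ∎

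### A.2. The structure of accurate networks

Write $w_l=W_1(l,1)$ and $P_j(x)=jx_1^{2M}$. The function $\phi$ is unchanged by permuting the second-layer neurons. It is also unchanged by replacing $(z_j,W_3(j))$ with $(-z_j,-W_3(j))$ or $(z_j\pm\pi,-W_3(j))$. We call compositions of these operations *symmetries*.

**Lemma A.4.** *Let $d=1$. If $\varepsilon=\|\phi-\phi^*\|_{L^2(I)}$ is small enough, then after a symmetry*
$$\varrho:=|b_3|+\sum_j|W_3(j)-1|+\sum_j\sum_{n=0}^{2M}\big|(z_j-P_j)^{(n)}(0)\big|+\sum_lw_l^2\lesssim\varepsilon.$$

*Proof.* Otherwise there is a sequence with $\varepsilon\to0$ along which, for every choice of symmetries, $\varrho>0$ and $\varepsilon/\varrho\to0$. Let $V$ have the frequencies $\pm w_l$, together with $0$ repeated $2M+1$ times. It contains all $z_j$ and $P_j$.

*Step 1: the second layer converges.* Expand $(\phi-\phi^*)\mathrm e^{-\mathrm iP_j}$ into exponentials. One term is a fixed nonzero constant. The other phases are nonzero multiples of $x^{2M}$, or have the form $\pm z_{j'}-P_j$. By Lemma A.3, along a subsequence, $[\pm z_{j'}-P_j]\to0$ for some $j'$ and some sign. Different $j$ require different $j'$. After a symmetry,
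$$z_j=P_j+\alpha_jx+\beta_j+o(1)\quad\text{uniformly on }I.$$

The phases $0,\pm z_1,\dots,\pm z_M$ are now separated modulo affine functions. Dividing $\phi$ by any one of its exponential terms and applying Lemma A.3 shows that $W_3$ and $b_3$ are bounded.

Pass to a subsequence along which $W_3$, $b_3$ and $\beta_j\bmod2\pi$ converge, and each $\alpha_j$ has a finite or infinite limit. In the weak limit of $\phi$, terms with $|\alpha_j|\to\infty$ disappear. Compare this limit with $\phi^*$ using Borel's theorem. No term can disappear, and the limits satisfy $b_3=0$ and $W_3(j)\mathrm e^{\mathrm i(\alpha_jx+\beta_j)}\equiv1$. After a further symmetry, $W_3(j)\to1$, $b_3\to0$, and $z_j\to P_j$ uniformly on $I$.

*Step 2: the first-layer weights vanish.* Lift $z_1$ using only the $2M+1$ frequencies $0,\pm w_l$. By (A.1) and (A.2), the lifts converge to $x^{2M}$. So the limiting differential equation of the group $n=0$ has the root $0$ with multiplicity $2M+1$. This forces $w_l\to0$ for all $l$.

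*Step 3: linearization.* Each $z_j$ solves
$$z^{(2M+1)}+\sigma_1z^{(2M-1)}+\dots+\sigma_Mz'=0,$$
where $\sigma_n$ is the $n$-th elementary symmetric function of $w_1^2,\dots,w_M^2$. In particular, $0\le\sigma_n\le\sigma_1^n$. The fundamental solutions depend analytically on $\sigma$ and tend to $x^n/n!$, $n\le2M$. Step 1 therefore gives $\varrho\to0$.

Along a subsequence, $(\phi-\phi^*)/\varrho$ converges uniformly on $I$ to
$$\dot b+\sum_j\Big[\dot c_j\sin P_j+\Big(\dot z_j-\frac{j\dot\sigma\,x^{2M+2}}{(2M+1)(2M+2)}\Big)\cos P_j\Big].$$
Here $\dot b$, $\dot c_j$, $\dot\sigma$ are the limits of $b_3/\varrho$, $(W_3(j)-1)/\varrho$, $\sigma_1/\varrho$. The polynomial $\dot z_j$ is the limit of the Taylor polynomials of degree $2M$ of $(z_j-P_j)/\varrho$. By the definition of $\varrho$, these limits are not all zero. By Borel's theorem, the displayed function is nonzero. This contradicts $\varepsilon/\varrho\to0$. ∎

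**Proposition A.5.** *Let $D\subset\mathbb R^d$ be bounded and open, let $Q=I\times Q'\subset D$ be a closed cube, and let $m\ge1$. Put $\kappa_l=w_l^2\prod_{l'\ne l}(w_{l'}^2-w_l^2)$. If $\varepsilon=\|\phi-\phi^*\|_{L^2(Q)}$ is small enough, then after permuting the second-layer neurons,*
$$0<w_l^2\lesssim\varepsilon,\qquad|\cos b_1(l)|+\sum_{i\ge2}|W_1(l,i)|\lesssim\varepsilon|w_l|, \tag{A.3}$$
$$|W_2(j,l)\kappa_l|=j(2M)!+O(\varepsilon),\qquad|W_3(j)|=1+O(\varepsilon),\qquad b_3=O(\varepsilon), \tag{A.4}$$
$$\|\partial^\alpha z_j\|_{L^\infty(D)}\lesssim1\qquad(1\le|\alpha|\le m). \tag{A.5}$$

*Proof.* By Chebyshev's inequality, the error on the line $I\times\{y\}$ is $O(\varepsilon)$ for all $y$ in a set $G\subset Q'$ with $|G|\ge\frac34|Q'|$. On such a line, $\phi$ is a one-dimensional network with weights $w_l$ and biases $\beta_l=b_1(l)+\sum_{i\ge2}W_1(l,i)y_i$. Lemma A.4 applies to it and gives the upper bound for $w_l^2$ and the estimates for $W_3$ and $b_3$.

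Apply $\prod_{l'\ne l}(\partial_{x_1}^2+w_{l'}^2)$ to $\partial_{x_1}^2z_j$ and to $\partial_{x_1}z_j$, and evaluate at $x_1=0$. Only the $l$-th neuron survives. After the symmetry of Lemma A.4, we obtain
$$-W_2(j,l)\kappa_l\sin\beta_l=j(2M)!+O(\varepsilon),\qquad W_2(j,l)\kappa_l\cos\beta_l=O(\varepsilon|w_l|).$$
This proves (A.4) and $w_l\ne0$. It also gives $|\cos\beta_l|\le\delta$ for all $y\in G$, where $\delta=C\varepsilon|w_l|$.

For each $i\ge2$, some full segment of $Q'$ in direction $i$ has at least three quarters of its length in $G$. On a segment, the set where $|\cos(ws+b)|\le\delta$ has length $O(\delta+\delta/|w|)$. Hence $|W_1(l,i)|\lesssim\delta$, and then $|\cos b_1(l)|\lesssim\delta$. This proves (A.3).

Suppose that (A.5) fails. Then, for some $j$ and along a sequence with $\varepsilon\to0$, the largest norm $R$ in (A.5) tends to infinity. For every $i$, the operator $\partial_{x_i}\prod_l(\partial_{x_i}^2+W_1(l,i)^2)$ annihilates $z_j$. Since $W_1\to0$, the common solution space has a basis converging, with all derivatives, to the monomials of degree at most $2M$ in each variable. A subsequence of $(z_j-z_j(0))/R$ thus converges, with all derivatives, to a nonconstant polynomial $P$.

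By Lemma A.4, $\partial_{x_1}z_j$ is bounded on $I\times G$, so $\partial_{x_1}P=0$. For $d=1$ this is a contradiction. For $d\geq2$, the polynomial $P(0,\cdot)$ is nonconstant. Integration by parts away from its critical set gives $\int_{Q'}\cos2z_j(0,y)\,dy\to0$. But Lemma A.4 gives $\cos2z_j(0,y)=1-o(1)$ on $G$, so this integral is at least $(\frac12-o(1))|Q'|$. This is again a contradiction. ∎

## Appendix B. The Proofs of the Lower Bounds

We work in the setting of Section 3. On a fixed cube $Q\subset D$, the quantity $\varepsilon$ of Proposition A.5 satisfies $\varepsilon\lesssim\mathcal E$. Since $|\kappa_l|\le w_l^2h^{2M-2}$, every network with small $\mathcal E$ satisfies
$$0<h^2\lesssim\mathcal E,\qquad |W_2(1,l)|\gtrsim h^{-2M},\qquad\Lambda_l:=|W_2(1,l)w_l|\gtrsim h^{-(2M-1)}. \tag{B.1}$$

Choose small balls $U_0,\dots,U_d\subset D$ around the $d+1$ distinguished points in the support of $\mu$. They have positive measure. We take them so small that $x_1$ and $K_*$ are bounded away from zero on them, and that any choice of one point from each ball is uniformly affinely independent.

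### B.1. Sensitivity to one bias

**Lemma B.1.** *There are $\rho,C>0$ with the following property. Let $\mathcal E\le\rho$, $x\in\bigcup_iU_i$ and $C/\Lambda_l\le|\eta|\le1$. Then, for some $\delta$ between $\eta/2$ and $\eta$, replacing $b_1(l)$ by $b_1(l)+\delta$ gives*
$$|\Phi(x)|\ge C^{-1}(\Lambda_l|\eta|)^m.$$

*Proof.* Put $R=\Lambda_l|\eta|$ and $v_j=W_2(j,l)$. By (A.3),
$$W_1(l,:)x+b_1(l)=\pi/2+n\pi+a,\qquad n\in\mathbb Z,\qquad a=w_l(x_1+O(\varepsilon)).$$
Thus $|a|\asymp|w_l|$, and this is small. Absorb the sign $(-1)^n$ into the $v_j$. At the point $x$, the shifted pre-activations satisfy
$$Z_j=z_j+v_j\big(\cos(a+\delta)-\cos a\big),\qquad\nabla Z_j=\nabla z_j-v_j\beta\,W_1(l,:)^\top,$$
where $\beta=\sin(a+\delta)-\sin a$ and $|\beta|\asymp|\eta|$.

By Proposition A.5, all derivatives of $Z_j$ of orders $1$ to $m$ are $O(R)$. In the chain rule for $\partial^\alpha\sin Z_j$, only products of $m$ first derivatives can exceed $O(R^{m-1})$. The components of $\nabla Z_j$ other than the first are $O(1+\varepsilon R)$. Therefore
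$$\Phi(x)=K_*(x)(-v_1w_l\beta)^m\,G\big(\cos(a+\delta)\big)+O(\varepsilon R^m+R^{m-1}), \tag{B.2}$$
where
$$G(s)=\sum_jW_3(j)(v_j/v_1)^m\sin(v_js+\vartheta_j)$$
and the phases $\vartheta_j$ do not depend on $\delta$.

By (A.4), $|v_j|=(j+O(\varepsilon))|v_1|$ and $|W_3(j)|=1+O(\varepsilon)$. Direct integration shows that the mean of $G^2$ over an interval of length $L$ is at least $\frac12-O(\varepsilon)-O(1/(|v_1|L))$.

As $\delta$ varies, $a+\delta$ covers an interval of length $|\eta|/2$. Let $s_0$ be its endpoint of larger modulus. Then $|s_0|\ge|\eta|/4$. Also $|s_0|\ge|a|/3$, because $a=2(a+\eta/2)-(a+\eta)$. On the subinterval of length $|\eta|/8$ next to $s_0$, the modulus is at least $|s_0|/2$. Hence $\cos(a+\delta)$ covers an interval of length $L\gtrsim|\eta||w_l|$, and $|v_1|L\gtrsim R$.

For small $\rho$ and large $C$, some $\delta$ therefore gives $|G|\ge\frac12$, and the first term of (B.2) dominates. ∎

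### B.2. The proof of Theorems 2.1, 2.2 and 3.1

The first two theorems are the case $m=2$ of the third. We decrease $\rho$ whenever needed. By (B.1), this makes $h$ small and all $\Lambda_l$ large.

*Step 1: the violation is small.* Consider a state with $\mathcal E\le\rho$ and a sample point $x\in\bigcup_iU_i$ with $S_x\lesssim B$.

Let the loss be quadratic. Apply Lemma B.1 with $\eta=1$, and apply consistency at the shifted parameters with the same auxiliary variables. The shift changes only $e_l$, and $(e_l+\delta)^2\le2e_l^2+2$. Hence
$$\big(C^{-1}\Lambda_l^m-F\big)^2\le2C_{\rm S}(S_x+\omega_l).$$
It follows that $\omega_l\gtrsim\Lambda_l^{2m}$. Since $\omega_le_l^2\le S_x$, we obtain
$$|e_l|\lesssim\sqrt{S_x}\,h^{p+1},\qquad p=m(2M-1)-1. \tag{B.3}$$

Let the loss be neuron-wise, and take $\eta=-\operatorname{sign}(e_l)\min\{|e_l|,1\}$. A shift between $\eta/2$ and $\eta$ does not increase $S_x$. By Lemma B.1 and consistency, either $\Lambda_l|\eta|<C$ or
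$$C^{-1}(\Lambda_l|\eta|)^m\le F+\sqrt{C_{\rm S}S_x}.$$
In both cases $|\eta|\lesssim1/\Lambda_l$. For small $\rho$ this gives $|\eta|<1$, so $|\eta|=|e_l|$ and
$$|e_l|\lesssim h^{p+1},\qquad p=2M-2. \tag{B.4}$$

*Step 2: the first layer moves slowly.* Consider the step from $n$ to $n+1$, where $k_0\le n<k$. Put $t_n=\sqrt{\mathcal S_n}+\sqrt{\mathcal S_{n+1}}$ in the quadratic case and $t_n=1$ in the neuron-wise case. We claim that
$$|h_{n+1}-h_n|\lesssim t_n\max\{h_n,h_{n+1}\}^{p+1}. \tag{B.5}$$

This is trivial if $(W_1,b_1)$ does not change. Otherwise $a_1$ does not change. Each $U_i$ contains a sample point at which the old and new values of $S_x$ sum to at most $(\mathcal S_n+\mathcal S_{n+1})/\mu(U_i)$. At these points, the change of the affine map $W_1x+b_1$ equals the change of $e$, which is bounded by (B.3) or (B.4). The points are uniformly affinely independent, so the same bound holds for the change of $W_1$. This proves (B.5).

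*Step 3: summation.* If $h_{n+1}<h_n$, then (B.5) gives $h_{n+1}\ge h_n(1-Ct_nh_n^p)$, and $Ct_nh_n^p\le\frac12$ for small $\rho$. In all cases,
$$h_{n+1}^{-p}\le h_n^{-p}+C't_n.$$
Summing over $n$ and using $\mathcal E_k\gtrsim h_k^2$ gives (2.6) and (2.7). If $\mathcal S_k$ is bounded and $\mathcal E_k\to0$, these inequalities hold with a fixed $k_0$ for all large $k$. ∎

### B.3. The proof of Corollary 2.3 and Theorems 2.4 and 2.5

*Corollary 2.3.* The energy estimate and Poincaré's inequality give $\mathcal E_k^2\lesssim\mathcal J(\theta_k)\le C_{\rm S}\mathcal S_k$. Let $p=4M-3$ and suppose that $\mathcal S_k=o(k^{-4/(p+2)})$. Then $\mathcal E_k=o(k^{-2/(p+2)})$, and the sum in (2.6) is $o(k^{p/(p+2)})$. This contradicts (2.6).

If $\mathcal S_k$ is nonincreasing, it either has a positive limit or tends to zero. The first case is trivial. In the second, $\mathcal E_k\to0$ and Theorem 2.1 applies. ∎

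*Theorem 2.4.* By (W2), (A.4) and (B.1), the weight of the first column of $g$ is $\gtrsim h^{2-8M}$. At each collocation point, this column therefore has norm $\lesssim\sqrt{\mathcal S_n}\,h_n^{4M-1}$. A step that changes $W_1$ leaves $d_1$ fixed, so (B.5) holds with $p=4M-2$. Step 3 above completes the proof. ∎

*Theorem 2.5.* Suppose that $\mathcal E_k=o(1/k)$. By (A.4),
$$\|W_2(:,1)\|\,|\kappa_1|=(2M)!\Big(\sum_jj^2\Big)^{1/2}+O(\mathcal E).$$
A step that changes $W_2$ leaves $\kappa_1$ fixed. So every sufficiently late step changes $\log\|W_2(:,1)\|$ by $O(\mathcal E_n+\mathcal E_{n+1})$. After $k$ steps this logarithm is $o(\log k)$. But (B.1) gives $\|W_2(:,1)\|\gtrsim\mathcal E_k^{-M}\gtrsim k^M$, a contradiction. ∎

## Appendix C. The Proof of Theorems 4.1 and 4.2

### C.1. Consistency

Let $E_0,E_1,E_2$ be the norms of the three blocks of
$$\big[z,(\partial_{x_i}z)_i,(\partial_{x_i}^2z)_i\big]-[a_2,d_2,q]=W_2\big(\mathcal T(a_1+e,W_1)-\mathcal T(a_1,d_1)\big)+r. \tag{C.1}$$
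Sine and cosine are bounded by $1$ and are $1$-Lipschitz. Moreover,
$$\|\partial_{x_i}z*\partial_{x_i}z-d_{2i}*d_{2i}\|\le E_1^2+2\|d_2\|E_1.$$
Comparing $\Phi$ with $\tilde\Phi$ term by term gives
$$|\Phi-\tilde\Phi|\lesssim\|W_3\|\big[(1+\|d_2\|^2+\|q\|)E_0+(1+\|d_2\|)E_1+E_1^2+E_2\big].$$
Hence
$$|\Phi-f|^2\lesssim|\tilde\Phi-f|^2+\Gamma\big(E_0^2+E_1^2+E_2^2+E_1^4\big). \tag{C.2}$$
By (C.1), $E_0^2+E_1^2+E_2^2\le2\Pi^{\rm c}$, so $S^{\rm c}$ is consistent.

The identity (C.1) also gives
$$\begin{aligned}E_0&\le v\min\{1,\ \|\cos a_1\|+\|e\|\}\,\|e\|+\|r_0\|,\\E_1&\le v\|g\|+vs\min\{\|e\|,2\}+\|r_1\|,\\E_2&\le v(\|W_1\|+s)\|g\|+vs^2\|e\|+\|r_2\|.\end{aligned}$$
Thus $E_0^2+E_1^2+E_2^2\lesssim\Pi^{\rm n}$, and $S^{\rm n}$ is consistent. Inserting the same bounds in (C.2) and using $\min\{\|e\|,2\}^4\le4\|e\|^2$ shows that $S^{\rm q}$ is consistent. If $e,g,r$ vanish, then all penalties vanish and $\tilde\Phi=\Phi$.

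### C.2. The schedules

The *state at $\tau$* consists of $\theta_\tau$ from (2.3) and the auxiliary variables for which $e,g,r$ vanish. Let $\tau\le\frac12$ and $0<\eta\le\tau^2$. We pass from the state at $\tau$ to the state at $(1-\eta)\tau$ by replacing one block at a time. This takes at most seven steps.

In an intermediate state, let $W_1$, $a_1$, $d_1$ and $(W_2,b_2)$ have the parameters $\tau_1,\tau_2,\tau_3,\tau_4\in\{\tau,(1-\eta)\tau\}$. Then
$$z_j=j(\tau_1/\tau_4)^{2M}\chi_{\tau_1}(x_1).$$
The only entries of row $j$ of $W_2\mathcal T(a_1,d_1)+[b_2,0,0]$ that can be nonzero are
$$j(\tau_2/\tau_4)^{2M}(\tau_3/\tau_2)^n\chi_{\tau_2}^{(n)}(x_1),\qquad n=0,1,2.$$
The function $\chi_\tau(s)$ is entire in $(\tau,s)$. Together with (2.4), this gives, uniformly in $x$,
$$\mathcal E+|\Phi-f^*|+|\tilde\Phi-f^*|\lesssim\tau^2,\qquad\|e\|+\|g\|\lesssim\tau\eta,\qquad\|r\|^2\le\Pi^{\rm c}\lesssim\eta^2, \tag{C.3}$$
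$$\Gamma\lesssim1,\qquad v\asymp\tau^{-2M},\qquad\|W_1\|+s+\|\cos a_1\|\lesssim\tau.$$
Substitute these bounds, using (W1) for $S^{\rm LG}$ and $g=0$ for $S^{\rm n}$. We obtain
$$S^{\rm LG}\lesssim\tau^4+\tau^{4-8M}\eta^2,\qquad S^{\rm q}\lesssim\tau^4+\tau^{6-8M}\eta^2,\qquad\Pi^{\rm n}\lesssim\tau^{4-4M}\eta^2.$$
In each case the last term is $(\eta/\tau^p)^2$, with $p$ as in Theorem 4.1.

Take $\eta=\tau^{p+\gamma}$, which is at most $\tau^2$. The loss is then $O(\tau^{2\gamma})$ and the error is $O(\tau^2)$. Start from $\tau=\frac12$ and repeat the passage. Each passage increases $\tau^{-(p+\gamma)}$ by an amount between two positive constants. After $k$ steps, therefore, $\tau\asymp k^{-1/(p+\gamma)}$. This proves Theorem 4.1.

For Theorem 4.2, take $\eta=\tau^2$, so that $\tau\asymp k^{-1/2}$. By (C.3), the error is $O(\tau^2)$ and all three losses in that theorem are $O(\tau^4)$. ∎
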